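# Rapid Mixing and Rare-Event Simulation for Large Systems with Submodular First-Come First-Served Repair

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Markovian reliability models whose components depend on each other through shared repair crews. Components fail and are repaired one at a time. The total failure rate of each type is a nondecreasing concave function of its number of operational components, the total repair rate is a nondecreasing submodular function of the set of failed components, and the minimal failed states are given as a list. The target is the probability $\mu_0$ that the system fails before it is fully operational again. For first-come first-served repair, we show that $\mu_0$ can be estimated with relative error $\delta$ in time polynomial in $1/\delta$, in the size of the model description, and in the ratio $\kappa$ of the combined failure and repair capacity to the slowest repair rate. No light-traffic condition or bound on redundancy is needed, and small failure rates affect the cost only through their number of digits. The key step is a conductance bound for the nonreversible failure and repair process that does not deteriorate as the failure rates vanish. If the fully operational state has at least inverse-polynomial stationary probability, a similar time bound holds for estimating the mean time to failure and for generating paths within total variation distance $\delta$ of the zero-variance importance sampling law. For other repair disciplines, we estimate $\mu_0$ in polynomial time under an explicit light-traffic condition. Without submodularity, exponentially many evaluations of the repair rate can be necessary.

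**Keywords** Monte Carlo · rare events · zero-variance sampling · mixing time · submodularity

## 1 Introduction

The dependability of a repairable system is commonly assessed with a continuous-time Markov chain whose transitions are component failures and repairs. The central quantity is the probability $\mu_0$ that a fully operational system fails before it is fully operational again. It is the rare-event factor in the regenerative formula for the mean time to failure (MTTF). The number of states grows exponentially with the number of components, so $\mu_0$ is usually estimated by importance sampling (IS).

The theory of these estimators fixes the system and lets a rarity parameter $\varepsilon$ tend to 0. Balanced failure biasing then has bounded relative error [21, 23], and there are extensions to chains with high-probability cycles [12]. L'Ecuyer and Tuffin [17] approximate the zero-variance change of measure by means of the dominant paths to failure. They prove that the relative error vanishes when all these paths are summed. Path-ZVA [22] automates the summation by a search of the state space and allows high-probability cycles.

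These results do not give a cost that is polynomial in the size of the system, although size is the reason for simulating. The dominant paths can visit exponentially many states, and the conclusion of [17] points to the approximation of their sum in large systems as the likely obstacle. Moreover, with high redundancy and fixed $\varepsilon$, they can carry an exponentially small share of $\mu_0$.

Polynomial-time guarantees are known for static networks with independent components [6, 14, 15, 25], and for the stationary failure frequency of independently repaired components [11]. To our knowledge, none was available for $\mu_0$ when many different components compete for repair and the redundancy is unbounded.

We give such a guarantee when the repair capacity is submodular, the failure rates are concave within each type, and the minimal failed states are listed. These conditions allow pools of crews, crews with overlapping skills, standby redundancy, and load sharing within a type. Our main result, Theorem 2, concerns first-come first-served (FCFS) repair. It estimates $\mu_0$ in time polynomial in the model size, the inverse relative error, and a rate ratio $\kappa$ that stays bounded as $\varepsilon\to0$. It also samples approximately from the zero-variance law, at a cost that is polynomial also in the inverse stationary probability of the fully operational state. Both statements rest on Theorem 1, which shows that these systems have no metastability: their mixing time is polynomial in the model size and $\kappa$.

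Several tools come from earlier work.

- The stationary law is the product form of order-independent queues [2, 9]. Exact recursions for its normalizing constant take exponential time in general [4].
- We express this law through volumes, in the manner of Stanley's order polytope [24].
- Karzanov and Khachiyan [16] used isoperimetry to analyze adjacent transpositions of linear extensions, and the first step of our mixing proof follows their idea.
- Reversing time to generate rare paths is known from queueing networks [3, 8], and our hitting-time approximations are quantitative forms of Poisson clumping [1].

The main new difficulty is that a repair queue cannot transpose two waiting components. We overcome it by tracing each transposition back to the moment when the two components failed.

Section 2 defines the model, and Section 3 constructs the convex body. Section 4 proves the mixing bound, and Section 5 derives the main theorem. Section 6 treats other disciplines in light traffic and shows that submodularity cannot simply be dropped. Section 7 concludes.

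## 2 Markovian Model with Shared Repair

The components form a set $V=\{1,\dots,n\}$, split into types $V_1,\dots,V_c$ of sizes $n_1,\dots,n_c$. If $S$ is the set of failed components, $y(S)$ denotes the vector with coordinates $|S\cap V_i|$. We write $S+a$ for $S\cup\{a\}$.

When $u$ components of type $i$ are operational, failures of that type occur at total rate $L_i(u)$ and strike a uniformly chosen operational component. Thus $a\in V_i\setminus S$ fails at rate
$$\lambda_a(S)=L_i(u)/u,\qquad u=|V_i\setminus S|.$$
The total failure rate is $L(V\setminus S)$, where $L(U)=\sum_iL_i(|U\cap V_i|)$.

Repairs are completed one at a time, at a total rate $R(S)$. This rate depends only on $y(S)$, and we also write it $R(y)$. This symmetry is no restriction when each component has its own type.

**Assumption 1**
(a) The functions $L_i$ and $R$ are nondecreasing, $L_i(0)=R(\emptyset)=0$, $L_i(1)>0$, and $R(\{a\})>0$ for all $a$.
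(b) Each $L_i$ is concave. The function $R$ is submodular, that is, $R(S+a)-R(S)$ is nonincreasing in $S\subseteq V\setminus\{a\}$.

A *discipline* decides which component benefits from a repair. Until Section 6, the discipline is FCFS in the following sense. The state is the list $x=(x_1,\dots,x_k)$ of failed components, oldest first. Put $S_j=\{x_1,\dots,x_j\}$, $S(x)=S_k$ and $y(x)=y(S_k)$. Component $x_j$ is repaired, and leaves the list, at rate
$$R(S_j)-R(S_{j-1}).$$
A failure of $a$ leads to the list $xa$. We denote the set of lists by $\mathcal X$, the empty list by $\emptyset$, the jump rates by $q(x,x')$, and their total by $q(x)$. The chain is irreducible, and in general not reversible.

*Example 1* Independent repairs correspond to $R(S)=\sum_{a\in S}r_a$, as in the numerical examples of [17]. A pool of $k$ crews of unit speed gives $R(S)=\min(|S|,k)$.

Next, let crew $j$ have speed $r_j$ and be qualified for a union of types $G_j$, and let crews cooperate. Then $R(S)=\sum_jr_j\mathbb I[S\cap G_j\ne\emptyset]$. FCFS means that each crew works on the oldest failed component for which it is qualified. If the crews have unit speed, cannot cooperate, and can be reassigned, then $R(S)$ is the size of a maximum matching between the crews and $S$. All these functions are submodular.

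Finally, $k_i$ active units with failure rate $\lambda_i$, backed by spares with rate $\lambda_i'\le\lambda_i$, give the concave function $L_i(u)=\lambda_i\min(u,k_i)+\lambda_i'(u-k_i)^+$. $\square$

The system is failed when $y(x)$ belongs to a nonempty increasing set $\mathcal F$ that does not contain the zero vector. This set is given by the list $\mathcal M$ of its minimal elements. Let $B=\{x:y(x)\in\mathcal F\}$. Then $\mu_0$ is the probability that the chain started at $\emptyset$ enters $B$ before it returns to $\emptyset$.

The MTTF $M_0$ is the mean time to reach $B$ from $\emptyset$, and $M_\pi$ is the same mean from a stationary start. The mean time between failures (MTBF) is the inverse of the stationary rate of entries into $B$. We use the parameters
$$\Lambda=L(V),\qquad r=\min_aR(\{a\}),\qquad \Gamma=\Lambda+R(V),\qquad \theta=\Lambda/r,\qquad\kappa=\Gamma/r .$$

The *size* of the model is an integer $N\ge\max(n,|\mathcal M|)$ such that all the values $L_i(u)$ and $R(S)$ are fractions with numerator and denominator below $2^N$. The function $R$ is accessed by evaluation, at polynomial cost. Scaling the failure rates by powers of a small $\varepsilon$ does not increase $\kappa$, and affects $N$ only through the number of digits of $\varepsilon$.

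**Definition 1** A *$\delta$-estimate* of a positive number $\mu$ is a random variable that lies between $(1-\delta)\mu$ and $(1+\delta)\mu$ with probability at least $3/4$. A *$\delta$-sample* from a probability law is a random element whose law is within total variation distance $\delta$ of it.

We use three standard conventions. Failure probabilities of estimates are reduced by taking medians. A simulation is aborted when its work exceeds a sufficiently large multiple of a known bound on its mean. Since the number of calls to a sampler is then bounded in advance, we make the sum of their total variation errors small and, by coupling, analyze the samples as if they were exact.

## 3 The Stationary Law as a Volume

For a list $C=(C_1,\dots,C_k)$ of disjoint nonempty sets, called blocks, put $S_j=C_1\cup\dots\cup C_j$ and
$$\varphi(C)=\prod_{j=1}^k\frac1{R(S_j)}.$$
A list of components is viewed as a list of singletons. The next identity underlies the product form of [2]. We will need it for blocks as well.

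**Lemma 1** *Let $e\notin S_k$, and let $C^j$ be obtained by inserting $\{e\}$ after the first $j$ blocks of $C$. Then*
$$\sum_{j=0}^k\varphi(C^j)\,[R(S_j+e)-R(S_j)]=\varphi(C).$$

*Proof* Put $T_j=\prod_{1\le l\le j}R(S_l)^{-1}\prod_{j<l\le k}R(S_l+e)^{-1}$ for $j\ge0$, and $T_{-1}=0$. Since $\varphi(C^j)=T_j/R(S_j+e)$, the $j$th term is $T_j-T_{j-1}$. The sum is $T_k=\varphi(C)$. $\square$

With $u_i=|V_i\setminus S|$, define
$$\Psi(S)=\prod_{i=1}^c\frac{u_i!}{L_i(1)\cdots L_i(u_i)},\qquad w(x)=\Psi(S(x))\,\varphi(x),\qquad \pi(x)=\frac{w(x)}{w(\mathcal X)} .$$
Here $w(\mathcal A)=\sum_{x\in\mathcal A}w(x)$. We have $\Psi(S+a)=\Psi(S)\lambda_a(S)$. Hence, for $S=S(x)$,
$$\pi(x)\lambda_a(S)=\pi(xa)R(S+a).\tag{1}$$
By (1), the flow out of a state by repairs equals the flow into it by failures. By Lemma 1, the flow out by failures equals the flow in by repairs. So $\pi$ is the stationary law. Summing (1) over lists of each length also gives $\pi(\emptyset)\ge1-\theta$.

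For $t\in\mathbb R^n$, let
$$H(t)=\int_0^\infty\big[R(\{a:t_a>s\})+L(\{a:t_a<-s\})\big]\,ds,\qquad K=\{t:H(t)\le1\}.$$
Call $t$ *regular* if its coordinates are nonzero and its positive coordinates are distinct. For regular $t$, let $x(t)$ list the indices of the positive coordinates in decreasing order of value.

**Proposition 1** *Under Assumption 1, $K$ is a convex body on which $t_a\le1/r$ for all $a$. If $t$ is uniform on $K$, then $x(t)$ has law $\pi$. Moreover, let $\eta>0$, $x=(x_1,\dots,x_k)$, $1\le j\le k$ and $a\notin S(x)$, and put $t_{x_{k+1}}=0$. Then*
$$\mathbb P[x(t)=x,\ t_{x_j}-t_{x_{j+1}}<\eta]\le n\eta\,\pi(x)R(S_j),\tag{2}$$
$$\mathbb P[x(t)=x,\ t_a\text{ is the largest negative coordinate},\ t_a>-\eta]\le n\eta\,\pi(x)\lambda_a(S(x)).\tag{3}$$

*Proof* The two terms of $H$ are the Lovász extensions of $R$ and $L$, evaluated at $t^+$ and $t^-$. The extension of a nondecreasing submodular function is nondecreasing and convex [18]. The maps $t\mapsto t^\pm$ are convex in each coordinate, so $H$ is convex. Also $2^{-N}\|t\|_\infty\le H(t)\le\Gamma\|t\|_\infty$ and $H(t)\ge rt_a$. This proves the first statement.

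The hyperplanes $t_a=0$ and $t_a=t_b$ cut $\mathbb R^n$ into chambers. A chamber is specified by $x=x(t)$ and by the ordering of $U=V\setminus S(x)$ according to decreasing $|t_a|$. Let $U_1\subset\dots\subset U_{n-k}=U$ be the initial segments of this ordering. On the chamber,
$$t=\sum_jg_j\mathbf 1_{S_j}-\sum_jg_j'\mathbf 1_{U_j},\qquad H(t)=\sum_jg_jR(S_j)+\sum_jg_j'L(U_j),$$
where the gaps $g_j,g_j'$ range over the positive reals. This change of variables preserves volume. Hence $K$ meets the chamber in a simplex of volume $\varphi(x)\prod_jL(U_j)^{-1}/n!$.

The sum of $\prod_jL(U_j)^{-1}$ over the orderings of $V\setminus S$ equals $\Psi(S)$. Indeed, both quantities are 1 at $S=V$, and both satisfy the recursion
$$L(V\setminus S)\Psi(S)=\sum_{a\notin S}\Psi(S+a).$$
For the sum, this follows by conditioning on the last element $a$. Thus $\{t\in K:x(t)=x\}$ has volume $w(x)/n!$. The orderings that end with $a$ account for a fraction $\lambda_a(S(x))/L(U)$ of this volume.

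In an $n$-dimensional simplex $\{g\ge0:\sum_jc_jg_j\le1\}$, the fraction of volume with $g_j<\eta$ is $1-((1-c_j\eta)^+)^n\le nc_j\eta$. Applied to $g_j$, this gives (2). Applied to $g'_{n-k}$, whose coefficient is $L(U)$, it gives (3). $\square$

We use the following theorem [5, 13]. Suppose that a convex body in $\mathbb R^n$ is given by a membership test, a ball that it contains, and a ball that contains it. Then a $\delta$-estimate of its volume and a $\delta$-sample from its uniform law can be obtained in time polynomial in $n$, $1/\delta$ and the encoding lengths of the balls. We need only the chamber of a sample point, so polynomially many digits of it suffice.

**Proposition 2** *Let Assumption 1 hold, and let $\mathcal A$ be one of the sets $\mathcal X$, $\{x:y(x)=z\}$, $\{x:y(x)\ge z\}$, or $B$, where $z$ is a count vector. A $\delta$-estimate of $w(\mathcal A)$ and a $\delta$-sample from $\pi(\cdot\mid\mathcal A)$ can be obtained in time polynomial in $N$ and $1/\delta$.*

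*Proof* Both $K$ and $\mathcal A$ are invariant under permutations within types. Restrict $t$ to the cone where the coordinates of each type are in decreasing order. There, the conditions $y(x(t))=z$ and $y(x(t))\ge z$ prescribe the signs of certain coordinates. In the first three cases we thus obtain, up to a null set, a convex body of volume $w(\mathcal A)/(n!\prod_in_i!)$.

Choose a point in one of its chambers with distinct nonzero integer coordinates in $[-n,n]$. The cube of radius $1/2$ around this point, scaled by $1/((n+1)\Gamma)$, lies in the body. The body lies in $[-2^N,2^N]^n$. The cited theorem therefore applies. A random permutation within each type removes the ordering restriction from the sample.

For $B$ we use the method of [15]. Choose $z\in\mathcal M$ with probability proportional to $w(\{y\ge z\})$, and draw $x$ from $\pi(\cdot\mid y\ge z)$. Accept $x$ with probability $1/|\{z'\in\mathcal M:z'\le y(x)\}|$. An accepted state has law $\pi(\cdot\mid B)$. The acceptance probability is $w(B)/\sum_zw(\{y\ge z\})\ge1/|\mathcal M|$, so it can be estimated by sampling. Using estimated weights changes these probabilities by factors $1+O(\delta)$. $\square$

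## 4 Mixing Analysis

Proposition 2 concerns a single instant, whereas $\mu_0$ depends on whole trajectories. To connect them we must exclude bottlenecks in the dynamics. Let $Q(x,x')=\pi(x)q(x,x')$, and let $Q(\mathcal A,\mathcal A')$ be its sum over $\mathcal A\times\mathcal A'$. Let $P$ be the uniformized transition matrix, with $P(x,x')=q(x,x')/(2\Gamma)$ for $x'\ne x$. Note that $P(x,x)\ge1/2$.

**Theorem 1** *Under Assumption 1 and FCFS repair, every $\mathcal A\subseteq\mathcal X$ satisfies*
$$Q(\mathcal A,\mathcal A^c)\ge\frac{r}{6n^3\kappa}\,\pi(\mathcal A)\,\pi(\mathcal A^c).\tag{4}$$
*Consequently, for all $x,x'$ and $k$,*
$$\left|\frac{P^k(x,x')}{\pi(x')}-1\right|\le\frac1{\pi_{\min}}\exp\left(-\frac{k}{(48n^3\kappa^2)^2}\right),\tag{5}$$
*where $\pi_{\min}=\min_x\pi(x)$ satisfies $\log(1/\pi_{\min})=O(N^2)$.*

The proof uses an inequality of Lovász [19]. For distinct points $t,t'$ of a convex body $K$, let $o,o'$ be the ends of the chord through them, in the order $o,t,t',o'$. Put
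$$d_K(t,t')=\frac{|t-t'|\,|o-o'|}{|o-t|\,|t'-o'|}.$$
Suppose that $K$ is partitioned into measurable sets $K_1,K_2,K_3$, and that $d_K\ge\zeta$ on $K_1\times K_2$. Then the uniform law on $K$ satisfies
$$\mathbb P[K_3]\ge\zeta\,\mathbb P[K_1]\,\mathbb P[K_2].\tag{6}$$
This inequality does not involve the diameter of $K$, which is large when failures are rare.

*Proof* We may assume that $\mathcal A$ and $\mathcal A^c$ are nonempty. Let $\chi$ be the indicator of $\mathcal A$, and define
$$J=\sum_{x,x'}Q(x,x')\,|\chi(x)-\chi(x')|=2Q(\mathcal A,\mathcal A^c),$$
where the equality holds by stationarity.

For $a\ne b$, let $G_{ab}$ be the set of lists in which $a$ is immediately followed by $b$. For $x\in G_{ab}$ with $a=x_j$, let $\bar x\in G_{ba}$ be the list with $a$ and $b$ exchanged, and put
$$\nu_{ab}(x)=\pi(x)R(S_j).$$
If $C$ is the list $x$ with $\{a,b\}$ merged into one block, then
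$$\nu_{ab}(x)=\Psi(S(x))\,\varphi(C)/w(\mathcal X)=\nu_{ba}(\bar x).\tag{7}$$
The weight of the transpositions that cross the boundary of $\mathcal A$ is
$$J'=\sum_{a<b}\ \sum_{x\in G_{ab}}\nu_{ab}(x)\,|\chi(x)-\chi(\bar x)|.$$

*Step 1: we show that $r\,\pi(\mathcal A)\pi(\mathcal A^c)\le n(J+2J')$.*

Fix $\eta>0$. Let $K_1$ consist of the regular interior points $t$ of $K$ such that $x(t')\in\mathcal A$ for every regular $t'\in\mathbb R^n$ with $\|t-t'\|_\infty<\eta$. Let $K_2$ consist of the regular interior points with $x(t)\notin\mathcal A$. Let $K_3$ be the rest of $K$.

Take $t\in K_1$ and $t'\in K_2$. Define $t''_a=t_a$ if $t_a$ and $t'_a$ are both negative, and $t''_a=t'_a$ otherwise. Then $t''$ is regular and $x(t'')=x(t')\notin\mathcal A$, so $\|t-t''\|_\infty\ge\eta$. Thus some coordinate $a$ has $|t_a-t'_a|\ge\eta$ and $\max(t_a,t'_a)>0$. Suppose that $t'_a>t_a$; the other case is symmetric. Since $o'_a\le1/r$,
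$$d_K(t,t')\ge\frac{|t-t'|}{|t'-o'|}=\frac{t'_a-t_a}{o'_a-t'_a}\ge r\eta .$$

We now bound $\mathbb P[K_3]$. For almost every $t\in K_3$, we have $x(t)\in\mathcal A$, and the open cube of radius $\eta$ around $t$ contains a regular $t'$ with $x(t')\notin\mathcal A$. This cube must meet one of the hyperplanes $t_a=0$ or $t_a=t_b$. The points of $K$ whose cube meets two of them have probability $O(\eta^2)$, with a constant that may depend on the model. If the cube meets exactly one, there are two cases.

- The hyperplane is $t_a=0$. Then $\{x(t),x(t')\}=\{x,xa\}$ for some $x$. Also $|t_a|<\eta$, and $t_a$ is closest to 0 among the coordinates of its sign. By (1), (2) and (3), each such pair contributes at most $n\eta\,Q(x,xa)$.
- The hyperplane is $t_a=t_b$. Since the two lists differ, $t_a$ and $t_b$ are positive. They are adjacent in the ordering and differ by less than $2\eta$. So the two lists form a pair $\{x,\bar x\}$ with $x\in G_{ab}$. By (2) and (7), this pair contributes at most $2n\eta\,\nu_{ab}(x)$.

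Hence $\mathbb P[K_3]\le n\eta(J+2J')+O(\eta^2)$. In particular $\mathbb P[K_1]\to\pi(\mathcal A)$ as $\eta\to0$, while $\mathbb P[K_2]=\pi(\mathcal A^c)$. Apply (6) with $\zeta=r\eta$, divide by $\eta$, and let $\eta\to0$.

*Step 2: we show that $J'\le n^2\kappa J$.*

Fix $a\ne b$, and write $G=G_{ab}$ and $\nu=\nu_{ab}$. The chain leaves $G$ exactly when $a$ or $b$ is repaired. The rates of all other transitions are unaffected by the order of $a$ and $b$, so
$$q(x,x')=q(\bar x,\bar x')\qquad\text{for }x,x'\in G.\tag{8}$$
For a list $x=\ell ab$ that ends with the pair, and $S=S(\ell)$, define
$$\iota(x)=\pi(\ell)\lambda_a(S)\lambda_b(S+a)=\Psi(S+a+b)\varphi(\ell)/w(\mathcal X).$$
This is symmetric in $a$ and $b$. Put $\iota(x)=0$ for the other lists in $G$. We claim that
$$\nu(x)q(x)=\iota(x)+\sum_{x'\in G}\nu(x')q(x',x),\qquad x\in G.\tag{9}$$

To check this, split $q(x)$ into $\sum_{e\notin S(x)}\lambda_e(S(x))$ and $R(S(x))$. Apply Lemma 1 to the block list in (7). It shows that $\nu(x)\lambda_e(S(x))$ is the $\nu$-flow into $x$ by repairs of $e$ from lists in $G$. These lists are exactly those in which $e$ is not inserted between $a$ and $b$.

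The term $\nu(x)R(S(x))$ removes the last factor of $\varphi(C)$ in (7). If the last block is a singleton, the result is the $\nu$-flow into $x$ by the failure of that component. If the last block is $\{a,b\}$, the result is $\iota(x)$, and no failure leads from $G$ to $x$. This proves (9).

Let $h(x)$ be the mean time to leave $G$ from $x$. The initial segment of the list that ends at $b$ has at most $n$ elements, receives no new ones, and is repaired at total rate at least $r$. Therefore $h\le n/r$. Conditioning on the first jump gives
$$q(x)h(x)-\sum_{x'\in G}q(x,x')h(x')=1.$$
Put $\Delta(x)=|\chi(x)-\chi(\bar x)|$. Multiply the last equation by $\nu(x)\Delta(x)$, sum over $G$, and use (9). We obtain
$$\sum_{x\in G}\nu(x)\Delta(x)=\sum_{x\in G}\iota(x)h(x)\Delta(x)+\sum_{x,x'\in G}\nu(x)q(x,x')h(x')\,[\Delta(x')-\Delta(x)].\tag{10}$$
The left side sums to $J'$ over the pairs $a<b$. We bound the two terms on the right in turn.

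For the first term, join $\ell ab$ to $\ell ba$ through $\ell a$, $\ell$ and $\ell b$. By the triangle inequality and the symmetry of $\iota$, the sum of this term over $a<b$ is at most
$$\frac nr\sum_{a\ne b}\sum_\ell\iota(\ell ab)\,\big(|\chi(\ell)-\chi(\ell a)|+|\chi(\ell a)-\chi(\ell ab)|\big).$$
By (1), with $S=S(\ell)$,
$$\iota(\ell ab)=\lambda_b(S+a)\,Q(\ell,\ell a)=R(S+a)\,Q(\ell a,\ell ab).$$
Use the first expression for the first difference and the second for the second. Since $\sum_b\lambda_b(S+a)\le\Lambda$, the sum is at most $(n/r)(\Lambda+R(V))J=n\kappa J$.

For the second term, we have
$$|\Delta(x')-\Delta(x)|\le|\chi(x)-\chi(x')|+|\chi(\bar x)-\chi(\bar x')|.$$
By (7) and (8), its sum over $a<b$ is at most
$$\frac nr\sum_{a\ne b}\ \sum_{x,x'\in G_{ab}}\nu_{ab}(x)q(x,x')\,|\chi(x)-\chi(x')|.$$
Now $\nu_{ab}\le\Gamma\pi$, and each list belongs to at most $n-1$ of the sets $G_{ab}$. So this is at most $n(n-1)\kappa J$. Adding the two bounds completes Step 2.

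*Step 3: conclusion.*

Steps 1 and 2, with $\kappa\ge1$, give $r\pi(\mathcal A)\pi(\mathcal A^c)\le3n^3\kappa J$. This is (4). The conductance of $P$ therefore satisfies
$$\Phi=\min_{0<\pi(\mathcal A)\le1/2}\frac{Q(\mathcal A,\mathcal A^c)}{2\Gamma\pi(\mathcal A)}\ge\frac1{24n^3\kappa^2}.$$
A chain with holding probabilities at least $1/2$, reversible or not, satisfies $\mathrm{Var}_\pi(Pf)\le(1-\Phi^2/2)\mathrm{Var}_\pi(f)$ for all $f$ [7, 20]. Iterating with $f=\mathbb I[\,\cdot=x']/\pi(x')$ gives
$$\pi(x)\left(\frac{P^k(x,x')}{\pi(x')}-1\right)^2\le\frac{\exp(-k\Phi^2/2)}{\pi(x')},$$
which implies (5). Finally, each $w(x)$ is a product of $n$ factors between $2^{-N}$ and $n2^N$, and $|\mathcal X|\le3\,n!$. Hence $\log(1/\pi_{\min})=O(N^2)$. $\square$

## 5 Estimation and Approximate Zero-Variance Sampling

The zero-variance scheme of [17] multiplies each transition probability of the embedded chain by a ratio of values of the unknown failure probability function. The ratios telescope. The resulting *zero-variance law* is thus the law of the embedded path from $\emptyset$, conditioned to enter $B$ before returning to $\emptyset$.

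**Theorem 2** *Let Assumption 1 hold, let repair be FCFS, and let $\mathcal F$ be given by its minimal elements.*

*(a) A $\delta$-estimate of $\mu_0$ can be computed in time polynomial in $N$, $\kappa$ and $1/\delta$.*

*(b) Within such a time bound, $M_0$ can be estimated with absolute error at most $\delta\max(M_0,M_\pi)$, with probability at least $3/4$.*

*(c) In time polynomial in $N$, $\kappa$, $1/\delta$ and $1/\pi(\emptyset)$, one can compute $\delta$-estimates of the MTTF and the MTBF, and a $\delta$-sample from the zero-variance law.*

If $\theta\le1/2$, then $\pi(\emptyset)\ge1/2$ and the extra parameter in (c) disappears. Parts (a) and (b) hold even when both $\emptyset$ and $B$ are exponentially rare, in which case a regenerative cycle can be too long to simulate.

We first collect some consequences of mixing. Let $\{X_k\}$ be the chain with matrix $P$. For a nonempty set $G$, write $\tau_G=\min\{k\ge1:X_k\in G\}$ and $\pi_G=\pi(\cdot\mid G)$. We use two standard facts: if $X_0$ has law $\pi_G$, then so has $X_{\tau_G}$, and $\mathbb E[\tau_G]=1/\pi(G)$ (Kac's formula). In this section, $O(\cdot)$ hides absolute constants only.

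**Lemma 2** *Let $\xi\le1/4$, and suppose that $|P^k(x,x')/\pi(x')-1|\le\xi$ for all $x,x'$ and all $k\ge T$.*

*(a) For any initial law, $\mathbb E[\tau_G]\le2T/\pi(G)$ and $\mathbb E[\tau_G^2]\le8T^2/\pi(G)^2$.*

*(b) If $T\pi(G)\le\xi$, then $\mathbb P_{\pi_G}[\tau_G>T]\ge1/(2T)$.*

*(c) For any initial law, $\mathbb P[T<\tau_G<2T]\le2T\pi(G)$. For $f\ge0$ with stationary mean $\bar f$,*
$$\mathbb E[f(X_{2T});\,\tau_G\ge2T]=(1+O(\xi))\,\mathbb P[\tau_G>T]\,\bar f+O(T\pi(G)\max f).$$

*(d) Let $A,B$ be disjoint and nonempty, with union $D$. Put $p_A=\mathbb P_{\pi_A}[X_{\tau_D}\in B]$ and $p_B=\mathbb P_{\pi_B}[X_{\tau_D}\in A]$. Then*
$$\pi(A)p_A=\pi(B)p_B,\qquad p_A+p_B\ge\frac1{3T}.$$

*Proof* (a) Since $P^T(x,G)\ge\pi(G)/2$ for all $x$, the variable $\tau_G/T$ is dominated by a geometric variable with parameter $\pi(G)/2$.

(b) From any state, a visit to $G$ during $[T,2T-1]$ has probability at most $2T\pi(G)$. Starting from $\pi_G$, such a visit occurs whenever the first $T$ gaps between visits are all at most $T$. Each gap has the law of $\tau_G$. Hence $1-T\,\mathbb P_{\pi_G}[\tau_G>T]\le2T\pi(G)\le1/2$.

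(c) The first claim follows from the same bound on visits during $[T,2T-1]$. It allows us to replace $\{\tau_G\ge2T\}$ by $\{\tau_G>T\}$ at the cost of the last error term. We then condition on $X_0,\dots,X_T$.

(d) The identity holds because $\pi_D$ is preserved by the first return to $D$. Call a *passage* a time interval that starts in $A$, ends in $B$, and avoids $D$ in between. By the ergodic theorem, the long-run number of passages per step is $\pi(A)p_A$.

For the chain $\{X_{jT}\}$, we have $P^T(x,B)/P^T(x,D)\ge\pi(B)/(3\pi(D))$ for all $x$. That chain therefore has at least $\pi(A)\pi(B)/(3\pi(D))$ passages per step. Its passages are disjoint, and each contains a passage of $\{X_k\}$. Hence $Tp_A\ge\pi(B)/(3\pi(D))$. It remains to note that $p_A+p_B=p_A\pi(D)/\pi(B)$. $\square$

*Proof of Theorem 2* We may take $\delta$ below a small absolute constant, and it suffices to obtain errors $O(\delta)$. By (5), we can compute an integer $T$, polynomial in $N$, $\kappa$ and $\log(1/\delta)$, such that Lemma 2 applies with
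$$\xi=\delta/T^2 .$$
Put $A=\{\emptyset\}$, $D=A\cup B$, $\alpha=\pi(\emptyset)$, $\beta=\pi(B)$ and $\omega=\alpha/(\alpha+\beta)$. The weight $w(\emptyset)$ is explicit. So Proposition 2 provides $\xi$-estimates of $\alpha$ and $\beta$, as well as samples from $\pi_B$.

(a) The chain $P$ leaves $\emptyset$ with probability $\Lambda/(2\Gamma)$ at each step, so $p_A=\Lambda\mu_0/(2\Gamma)$. By Lemma 2(d),
$$\mu_0=\frac{2\Gamma}{\Lambda}\cdot\frac{\beta}{\alpha+\beta}\cdot(p_A+p_B),\qquad p_A+p_B\ge\frac1{3T}.\tag{11}$$
It is thus enough to estimate $p_A+p_B$ with absolute error $O(\xi T)=O(\delta/T)$. Our estimate of $\pi(D)$ lets us select one of the following two overlapping cases that holds.

Suppose that $\pi(D)\ge\xi/(4T)$. By Lemma 2(a), a run up to time $\tau_D$ has polynomial mean length. Then $O(\xi^{-2})$ runs from each of $\emptyset$ and $\pi_B$ give $p_A$ and $p_B$ within $\xi$.

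Suppose instead that $\pi(D)\le\xi/T$. Define
$$u_A=\mathbb P_{\pi_A}[\tau_D\le T,\ X_{\tau_D}\in B],\qquad e_A=\mathbb P_{\pi_A}[\tau_D>T],$$
and define $u_B,e_B$ by exchanging $A$ and $B$. These four numbers are estimated within $\xi$ from $O(\xi^{-2})$ runs of length $T$. Let $f(x)$ be the probability that, from $x$, the first visit to $D$ at a time $k\ge0$ is in $B$. Lemma 2(c), applied to $f$ and $1-f$, gives
$$p_A=u_A+e_A\bar f+O(\xi),\qquad p_B=u_B+e_B(1-\bar f)+O(\xi).\tag{12}$$
Estimating $\bar f$ directly could take exponential time. However, substituting (12) in $\omega p_A=(1-\omega)p_B$ gives
$$[\omega e_A+(1-\omega)e_B]\,\bar f=(1-\omega)(u_B+e_B)-\omega u_A+O(\xi).$$
The bracket equals $\mathbb P_{\pi_D}[\tau_D>T]$, which is at least $1/(2T)$ by Lemma 2(b). Solving this equation with the estimated coefficients gives $\bar f$ within $O(\xi T)$. Then (12) gives $p_A+p_B$ within $O(\xi T)$, as required.

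(b) By uniformization, $\mathbb E_\emptyset[\tau_B]=2\Gamma M_0$. We again select one of two cases. If $\beta\ge\xi/(4T)$, then $\tau_B$ has mean at least 1 and a polynomially bounded second moment, so crude simulation suffices.

Suppose that $\beta\le\xi/T$. Now let $f(x)$ be the mean number of steps needed to reach $B$ from $x$, with $f=0$ on $B$. Then $\bar f=2\Gamma M_\pi$ and $\max f\le2T/\beta$. For any initial law, Lemma 2(c) gives
$$\begin{aligned}\mathbb E[\tau_B]&=\mathbb E[\min(\tau_B,2T)]+\mathbb E[f(X_{2T});\tau_B\ge2T]\\&=(1+O(\xi))\,\mathbb P[\tau_B>T]\,\bar f+O(T^2).\end{aligned}\tag{13}$$
Start from $\pi_B$, and use Kac's formula and $T^2\le\xi T/\beta$. This yields
$$\bar f=\frac{1+O(\xi T)}{\beta\,\mathbb P_{\pi_B}[\tau_B>T]} .$$
The probability in the denominator is at least $1/(2T)$. Runs of length $T$ therefore give $\bar f$ with relative error $O(\xi T)$.

The same formula shows that $\bar f\ge1/(2\beta)$, so $T^2=O(\xi T\bar f)$. Starting (13) from $\emptyset$, we find
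$$2\Gamma M_0=\bar f\,\big(\mathbb P_\emptyset[\tau_B>T]+O(\xi T)\big).$$
Estimating this last probability within $\xi$ gives $M_0$ within $O(\xi T)M_\pi$.

(c) Let $T_0$ be the value of $T$ for a fixed small $\delta$. The time needed to reach $B$ is at most the time needed to reach $\emptyset$ and then $B$. So Lemma 2(a) and $\mathbb E_\emptyset[\tau_B]\ge1$ give $M_\pi\le(1+2T_0/\alpha)M_0$. Part (b), with $\delta$ divided by this factor, yields a $\delta$-estimate of $M_0$.

The inverse of the MTBF is $Q(B,B^c)=2\Gamma\beta\,\mathbb P_{\pi_B}[X_1\notin B]$. The last probability is at least
$$p_B=\omega(p_A+p_B)\ge\alpha/(3T),$$
so it can be estimated by sampling.

To sample the zero-variance law, use the reversed matrix $P^*(x,x')=w(x')P(x',x)/w(x)$. Each of its rows has $O(n^2)$ nonzero entries, all explicit. It satisfies the hypothesis of Lemma 2, because $(P^*)^k(x,x')/\pi(x')=P^k(x',x)/\pi(x)$.

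Draw a state from $\pi_B$ and run $P^*$ until time $\tau_D$. Accept the run if it ends at $\emptyset$, and otherwise try again. Consider a path $\emptyset=x^0,x^1,\dots,x^k\in B$ whose interior avoids $D$. One trial generates it in reverse order with probability
$$\frac{\pi(x^k)}\beta\prod_{j=1}^kP^*(x^j,x^{j-1})=\frac\alpha\beta\prod_{j=1}^kP(x^{j-1},x^j).$$
Thus an accepted run, read backwards and with its holding steps deleted, has the zero-variance law. Each trial has mean length at most $2T/\alpha$ and succeeds with probability $\alpha p_A/\beta=p_B\ge\alpha/(3T)$. $\square$

This proof uses the failure set only through a membership test, an estimate of $\pi(B)$, and samples from $\pi_B$. The theorem therefore extends to any other description of the failure set for which these three static operations take polynomial time.

## 6 Other Repair Disciplines

We now let the repaired component be drawn from any distribution on $S$, which may depend on the sequence of past transitions. We assume only that this choice can be simulated in time polynomial in $N$ and the length of that sequence. The total repair rate is still $R(S)$. This includes priority rules, for which there is in general no product form.

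Under fast repair, direct paths to failure are known to dominate [10, 17]. We make this quantitative and account for all other paths by IS. Let $d=\max_{z\in\mathcal M}\sum_iz_i$.

A *schedule* is a sequence of types $\sigma=(i_1,\dots,i_k)$ whose count vector belongs to $\mathcal M$. Let $z^j$ be the count vector of its first $j$ entries, and define
$$\rho_j=L_{i_j}\big(n_{i_j}-z^{j-1}_{i_j}\big),\qquad v(\sigma)=\frac{\rho_1}\Lambda\prod_{j=2}^k\frac{\rho_j}{R(z^{j-1})},\qquad W=\sum_\sigma v(\sigma).$$

Call an embedded path *successful* if it goes from the fully operational state to its first entry in $\mathcal F$ without returning. Given such a path, let $z$ be the first element of the list $\mathcal M$ that lies below its final count vector. For each $i$ and each $1\le l\le z_i$, *mark* the last transition at which $y_i$ rises from $l-1$ to $l$.

After that transition, $y_i$ stays at least $l$. Consequently the types of the marked transitions form a schedule, the $j$th of them has total rate $\rho_j$ for its type, and $y\ge z^j$ holds from then on. The final transition is marked, since otherwise the path would have entered $\mathcal F$ earlier.

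Fix $s$ with $\sqrt\theta\le s\le1/4$. Draw $\sigma$ with probability $v(\sigma)/W$. Starting with all components operational, make the following moves until the schedule is completed.

- With probability $1-2s$, fail a uniformly chosen operational component of the next scheduled type.
- With probability $s$, make an *extra* failure, choosing $a$ with probability $\lambda_a(S)/L(V\setminus S)$.
- With probability $s$, make a repair according to the discipline.

Suppose that the resulting path is successful and that its marked transitions are exactly the scheduled moves. Then $X_{\rm is}$ is the original probability of the path, divided by the probability of all the choices just made, including $\sigma$. In all other cases, including an impossible move, $X_{\rm is}=0$.

**Proposition 3** *Under Assumption 1(a), for any discipline and $\sqrt\theta\le s\le1/4$, we have $\mathbb E[X_{\rm is}]=\mu_0$ and*
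$$X_{\rm is}\le W(1-2s)^{-d},\qquad\mu_0\ge W(1+\theta)^{-d}.\tag{14}$$
*In particular, $\mathrm{Var}[X_{\rm is}]/\mu_0^2\le\exp(4sd)-1$.*

*Proof* Each successful path of positive probability is generated with a nonzero output in exactly one way. This proves unbiasedness.

We bound the likelihood ratio move by move. The probabilities of the choices made by the discipline cancel, as do those of the choices within a type. Let $q=L(V\setminus S)+R(S)$ be the current total rate.

- The $j$th scheduled move contributes $\rho_j/((1-2s)q)$, and $q\ge R(z^{j-1})$ when $j\ge2$.
- A repair contributes at most $1/s$.
- An extra failure contributes at most $\theta/s$, unless it is the first move, when it contributes $1/s$.

If the first move is scheduled, it has $q=\Lambda$. Otherwise the first scheduled move has $q\ge r=\Lambda/\theta$, which supplies the factor $\theta$ missing from the first move. With $m$ extra failures and $m'$ repairs, we obtain
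$$X_{\rm is}\le\frac W{v(\sigma)}\,v(\sigma)\,(1-2s)^{-k}(\theta/s)^ms^{-m'}.$$
At least $k$ components are failed at the end, so $m'\le m$. Since $\theta\le s^2$, the first bound in (14) follows.

The paths that follow a schedule $\sigma$ with no other transition are successful. Their total probability is at least $v(\sigma)(1+\theta)^{-d}$, because $q\le(1+\theta)R(S)$ for $S\neq\emptyset$. This gives the second bound.

Finally, $(1+s^2)/(1-2s)\le\exp(4s)$ for $s\le1/4$. Hence $X_{\rm is}\le\exp(4sd)\mu_0$, which bounds the second moment. $\square$

**Theorem 3** *Let Assumption 1 hold, let $\mathcal F$ be given by its minimal elements, and let $\theta\le1/16$. For any discipline as above, a $\delta$-estimate of $\mu_0$ can be computed in time polynomial in $N$, $1/\delta$ and $\exp(d\sqrt\theta)$. In particular, the time is polynomial in $N$ and $1/\delta$ when $\theta\le1/(16d^2)$.*

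*Proof* Let $\sigma$ have count vector $z$. The sum of $w(x)$ over the lists with type sequence $\sigma$ is $w(\emptyset)\prod_{j=1}^k\rho_j/R(z^j)=w(\emptyset)\Lambda v(\sigma)/R(z)$. Hence
$$W=\frac1{\Lambda w(\emptyset)}\sum_{z\in\mathcal M}R(z)\,w(\{x:y(x)=z\}).$$
Proposition 2 lets us estimate $W$ and sample $\sigma$. Take for $s$ the smallest power of 2 that is at least $\sqrt\theta$. The variable $X_{\rm is}/W$ is computable without knowing $W$, and requires at most $2d$ moves on average. By Proposition 3, $O(\exp(4sd)\delta^{-2})$ copies give a $\delta$-estimate of $\mu_0/W$. $\square$

The next example shows that Theorems 2(a) and 3 both fail if $R$ is only assumed nondecreasing.

*Example 2* Take $n=4k$ components of distinct types, each with failure rate $\varepsilon=1/(16n^3)$. Repair is FCFS, and the system fails when all components are failed. For nonempty $S$, let $R_0(S)=1$ if $|S|\le k$, and $R_0(S)=256$ otherwise. For a set $V'$ of size $2k$, let $R_{V'}$ agree with $R_0$, except that $R_{V'}(S)=1$ for all nonempty $S\subseteq V'$. All these functions are nondecreasing, and the models have $N=O(n)$, $\kappa\le257$ and $\theta=1/(16d^2)$.

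With $s=1/(4n)$, (14) gives $W/2\le\mu_0\le2W$. In each model, $W$ is the same multiple of $\sum_x\varphi(x)$, where the sum is over the lists of length $n$. For $R_0$ this sum is $n!\,256^{-3k}$. For $R_{V'}$, the lists that begin with $V'$ already contribute
$$((2k)!)^2\,256^{-2k}\ge n!\,2^{-4k}\,256^{-2k}.$$
So $\mu_0$ is larger by a factor of at least $2^{n-2}\ge4$.

Run an algorithm on $R_0$, and choose $V'$ uniformly and independently. An evaluation at $S$ distinguishes $R_0$ from $R_{V'}$ only if $|S|>k$ and $S\subseteq V'$. This has probability at most $2^{-k}$. If the algorithm returns $\tfrac12$-estimates for all these models, its outputs on $R_0$ and $R_{V'}$, with the same random numbers, must differ with probability at least $1/2$. It therefore needs at least $2^{n/4-1}$ evaluations. $\square$

## 7 Conclusion

For systems with submodular FCFS repair, concave failure rates and listed minimal failed states, $\mu_0$ can be estimated in time polynomial in the model size, $\kappa$ and the inverse relative error. This remains true when the dominant paths are exponentially numerous, and when they no longer carry most of the probability. If the fully operational state is not too rare, the zero-variance law can also be sampled approximately in polynomial time, without computing the value function.

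These are complexity results. The polynomial degrees are high, the final estimates are not unbiased, and we report no numerical experiments. The model excludes failure propagation, group repairs, and total repair rates that depend on the order of the queue. We do not know whether the dependence on $\kappa$ in Theorem 2 can be removed, or whether priority disciplines are tractable beyond the range of Theorem 3.
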